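\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\mpiscan}{\textsf{MPI\_Scan}}
\newcommand{\mpiexscan}{\textsf{MPI\_Exscan}}
\newcommand{\ext}{\operatorname{ext}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Asymptotically Tight Round and Bandwidth Bounds for\\
One-Ported Prefix-Sums Schedules\\ (for \mpiscan\ and \mpiexscan)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scan gives each of $p$ ranked processors the element-wise sum, under
an associative operator, of the vectors held by the processors up to
it. We study its communication complexity for vectors of any length in
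fully connected, one-ported systems that work in synchronous rounds.
For vectors of $n$ blocks and one block per message, the known
pipelined algorithms take $n+p-2$ or $2n+O(\log p)$ rounds, whereas
broadcast takes only $n-1+\ceil{\log_2p}$. We show that the right number
of rounds for the scan is
\[
  n+\max\Bigl\{\log_2p,\ \frac{np}{n+p}\Bigr\}
\]
up to an additive $O(\sqrt{\log p}+\log\min\{n,p\})$, and up to an
additive constant when $n\geq p$. For vectors of $m$ elements and
messages of any length, we show that in an $R$-round algorithm the
longest messages of the rounds add up to at least
$m(1+\frac{p-3}{p+R-1})$ elements. A simple algorithm achieves
$m(1+\frac{p-2}{p+k})$ in $k+2\ceil{\log_2p}$ rounds for any $k\geq0$
such that $p+k$ divides $m$. The algorithms compute the exclusive and
the inclusive scan for every associative operator. The lower bounds hold
for the operation of every nontrivial finite group, such as bitwise
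exclusive or. They allow arbitrary coding of the messages, but assume
that the communication schedule does not depend on the input values.
\end{abstract}

\section{Introduction}

Let each of $p\geq3$ processors $r$, $0\leq r<p$, hold a vector $V_r$ of
$m$ elements from a set $\Gamma$ with an associative, not necessarily
commutative operator $\oplus$, which is applied to vectors element by
element. The two scan operations, \mpiexscan\ and \mpiscan\ in
MPI~\cite{MPI}, are the following.
\begin{itemize}
\item Exclusive scan: processor $r>0$ must obtain
  $W_r=V_0\oplus\cdots\oplus V_{r-1}$.
\item Inclusive scan: processor $r\geq0$ must obtain $W_r\oplus V_r$.
\end{itemize}
Here $W_0$ is the empty sum. Throughout, $q=\ceil{\log_2p}$.

Short vectors are served well by doubling algorithms, which need $q$
communication rounds~\cite{HillisSteele,KoggeStone}.
Tr\"aff~\cite{Traff25,Traff26} gives exclusive scan algorithms of this
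kind that save rounds and applications of $\oplus$. He points out that
they move whole vectors in every round, and refers to pipelined
algorithms for long vectors. If the vectors are cut into $n$ blocks, a
linear pipeline takes $n+p-2$ rounds. Pipelined
trees~\cite{SandersTraff} avoid the term $p$, and the best of them, the
two-tree algorithm of Sanders, Speck and Tr\"aff~\cite{TwoTree}, takes
$2n+O(\log p)$ rounds. One thus pays either a latency linear in $p$ or
half of the bandwidth. Broadcast forces no such choice, since it can be
done in the optimal $n-1+q$ rounds~\cite{BarNoy,TraffRipke}. To our
knowledge, no better lower bound than this was known for the scan.

Two lines of work are close to the question. Snir~\cite{Snir} proved
that size and depth of a prefix circuit on $p$ inputs add up to at least
$2p-2$. This counts gates for a single element, and does not cover
algorithms that encode several elements together. Yang~\cite{Yang}
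recently determined the best scan bandwidth on arbitrary networks for
schedules that merge and copy independent slices, when latency is free.
The serial order of evaluation is then optimal. Bounds that allow coding
have been studied for all-reduce, also without latency, by Zhou and
Sun~\cite{ZhouSun}, whose cut-set bound leaves a gap of almost a factor
two on complete networks.

In this paper, we determine the trade-off between rounds and bandwidth
for the scan up to lower order terms. We use the fully connected,
one-ported model with synchronous rounds. In a round, each processor can
send one message and receive one message, and local computation is free.
The \emph{schedule}, that is, the senders, receivers and lengths of the
messages, does not depend on the input values. A message of length $b$
may be any member of $\Gamma^b$ that the sender can compute from its
input and from what it received in earlier rounds. If there are $R$
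rounds and the longest message of round $t$ has length $b_t$, we call
$B=\sum_{t=0}^{R-1}b_t$ the \emph{bandwidth cost}~\cite{Bruck}. With
latency $\alpha$ per round and time $\beta$ per element, the running
time is $\alpha R+\beta B$. In the \emph{$n$-block problem}, $n$ divides
$m$, no message may be longer than $m/n$, and only rounds are counted.

Our first result (Theorems~\ref{thm:blocks} and~\ref{thm:lowerblocks})
is that the $n$-block problem takes
\[
  n+\Delta \quad\text{rounds, where}\quad
  \Delta=\max\Bigl\{\log_2p,\ \frac{np}{n+p}\Bigr\},
\]
up to an error that is $o(\Delta)$ for $p\to\infty$, and bounded for
$n\geq p$. For $n=p$, the answer is $\frac32p+O(1)$, where the linear
pipeline and the two-tree algorithm both take about $2p$ rounds. Our
second result (Theorems~\ref{thm:sweep} and~\ref{thm:lowerband}) is that
the least bandwidth cost with $R\geq2q$ rounds satisfies
\[
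  1+\frac{p-3}{p+R-1}\ \leq\ \frac Bm\ \leq\ 1+\frac{p-2}{p+R-2q},
\]
where the upper bound assumes that $p+R-2q$ divides $m$. In particular,
the factor two of the two-tree scan cannot be avoided with $o(p)$
rounds. We also obtain the optimal running time within a factor $1+o(1)$
for all $m$, when $p\to\infty$ and $\beta/\alpha\to0$
(Corollary~\ref{cor:time}).

All upper bounds hold for every associative operator. All lower bounds
hold whenever $(\Gamma,\oplus)$ is a finite group with at least two
elements. This includes integer addition with wrap-around and the
operator \texttt{MPI\_BXOR} measured in~\cite{Traff25}. The lower bounds
therefore apply to any algorithm that is to work for all operators.

\section{Algorithms}
\label{sec:algorithms}

We compute the exclusive scan, from which the inclusive scan follows
locally. Empty sums are treated as a formal neutral element. They occur
at places known in advance and need not be sent. We write $V_r[j]$ and
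$W_r[j]$ for block $j$ of a vector, and $\nu(d)$ for the largest $i$
such that $2^i$ divides $d$, with $\nu(0)=\infty$. A \emph{segment} is a
set of consecutively ranked processors. Rounds are numbered from $0$.

\subsection{Messages of any length}

A linear pipeline wastes bandwidth only while it fills and drains. We
replace these two periods by the up-sweep and the down-sweep of a tree
scan~\cite{Blelloch,BrentKung}, carried out in $p$ rotated trees at
once. Rotated trees on a circulant graph are used for reduce-scatter and
all-reduce in~\cite{TraffAllreduce}.

Fix $k\geq0$ and cut the vectors into $p+k$ blocks, numbered
$-k,\ldots,p-1$. Every processor $a$ is the root of a tree on the list
\[
  L_a=(a+1,\ldots,p-1,\ 0,\ldots,a).
\]
Processor $r$ has \emph{distance} $d=(a-r)\bmod p$ in this list. For
$d>0$, its parent is the processor with distance $d-2^{\nu(d)}$, which
is $(r+2^{\nu(d)})\bmod p$. Its subtree consists of the distances $d'<p$
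with $d\leq d'<d+2^{\nu(d)}$. Thus every subtree is a contiguous
sublist, made up of the subtrees of the children followed by $r$ itself.

Each tree serves two blocks. In tree $a$, processor $r$ works on block
$j(r)=a$ if $r\leq a$, and on block $j(r)=a-k$ if $r>a$. It is to learn
$P_r=W_r[j(r)]$. For a contiguous sublist $I$, let $U(I)$ be the sum of
the $V_r[j(r)]$, $r\in I$, in list order, except that if $p-1\in I$,
only the processors after $p-1$ are included. Hence $U(I)$ is always a
single block. Put
\[
  \ext(Y,I)=\begin{cases}U(I)&\text{if }p-1\in I,\\
  Y\oplus U(I)&\text{otherwise.}\end{cases}
\]
If $I'$ immediately precedes $I$, and if $I$ starts with processor $f$
and is followed by processor $f'$, the definitions give, respectively,
\begin{equation}
  \label{eq:ext}
  U(I'I)=\ext(U(I'),I)\qquad\text{and}\qquad P_{f'}=\ext(P_f,I).
\end{equation}

In round $i=0,\ldots,q-1$ of the \emph{up-sweep}, the processors with
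$\nu(d)=i$ send $U$ of their subtree to their parent. They have heard
from all their children and can compute this value
by~\eqref{eq:ext}. In the same way, the root $a$ finally computes $U$ of
the list $L_a$ without $a$, which is $W_a[a]$.

Next come $k$ rounds of a linear \emph{pipeline}. The invariant before
round $t$ of the pipeline is that processor $r$ knows $W_r[j]$ for
$r-t\leq j\leq r$. The up-sweep has established it for $t=0$, and it
always holds for $r=0$. It is maintained by letting each $r<p-1$ send
$W_r[r-t]\oplus V_r[r-t]=W_{r+1}[r-t]$ to processor $r+1$.

After the pipeline, every root $a$ knows $P_f$ for the first processor
$f$ of its list. This is $W_a[a-k]\oplus V_a[a-k]$ for $a<p-1$, and the
empty sum for $a=p-1$. A processor that knows $P_f$ for the first
processor of its subtree can, by~\eqref{eq:ext} and the values saved
from the up-sweep, compute the corresponding value for each child, and
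its own $P_r$. In round $i=q-1,\ldots,0$ of the \emph{down-sweep}, the
processors with $\nu(d)=i$ receive this value from their parent.
Processor $r$ has now obtained $W_r[j]$ for $j\geq r$ from the trees
$a\geq r$, for $r-k\leq j<r$ from the pipeline, and for $-k\leq j<r-k$
from the trees $a<r$. These are all the blocks. We call this the
\emph{swept pipeline} and show it as Algorithm~\ref{alg:sweep}.

\begin{algorithm}
  \caption{The swept pipeline for processor $r$. Here
    $D_i=\{d: 0<d<p,\ \nu(d)=i\}$. In the two sweeps, ranks and tree
    numbers are taken modulo $p$. The matching receive (or send)
    operations are implicit.}
  \label{alg:sweep}
  \begin{algorithmic}
    \Procedure{ExScan}{$V,W,\oplus,k$}
    \For{$i=0,\ldots,q-1$} \Comment Up-sweep
      \State Send to $r+2^i$: $U$ of own subtree in the trees $r+d$, $d\in D_i$
    \EndFor
    \State Compute $W[r]$ from the values received in tree $r$
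    \For{$t=0,\ldots,k-1$} \Comment Pipeline
      \State Send to $r+1$, if $r<p-1$: $W[r-t]\oplus V[r-t]$
    \EndFor
    \For{$i=q-1,\ldots,0$} \Comment Down-sweep
      \State Receive from $r+2^i$: $P_f$ for own subtree in the trees $r+d$, $d\in D_i$
    \EndFor
    \State Compute the remaining blocks of $W$ by~\eqref{eq:ext}
    \EndProcedure
  \end{algorithmic}
\end{algorithm}

In round $i$ of a sweep, all trees use the same skip $2^i$, so a
processor sends one message and receives one message. Every processor
has each distance in exactly one tree. The messages therefore have
$|D_i|$ blocks, and $\sum_i|D_i|=p-1$. We have proved the following.

\begin{theorem}
  \label{thm:sweep}
  For every associative operator and every $k\geq0$,
  Algorithm~\ref{alg:sweep} computes the exclusive scan in $2q+k$ rounds
  with $B\leq(2p-2+k)\ceil{m/(p+k)}$. If $p+k$ divides $m$, this bound
  equals $m\bigl(1+\frac{p-2}{p+k}\bigr)$.
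\end{theorem}

For fewer than $2q$ rounds, it suffices to use the prefix circuit of Han
and Carlson~\cite{HanCarlson}, displaced by one rank from each element
to the next. Fix $0\leq s\leq q$ and give element $j$ the level
$\min\{s,\nu(r-j)\}$ at processor $r$. Every processor keeps an
inclusive and an exclusive partial sum for each element, initially its
input and the empty sum. It sends inclusive sums, and adds what it
receives to the left of both.

In round $i=0,\ldots,q-1$, each $r\geq2^i$ receives from $r-2^i$ the
elements whose level at $r$ is at least $\min\{i+1,s\}$. Their level at
the sender is at least $\min\{i,s\}$, so by induction their inclusive
sums then cover the last $\min\{2^{i+1},r+1\}$ inputs up to $r$. After
these rounds, elements of level $s$ are complete, and those of level
$i<s$ cover $\min\{2^i,r+1\}$ inputs. In $s$ more rounds,
$i=s-1,\ldots,0$, each $r\geq2^i$ receives its elements of level $i$
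from $r-2^i$, where they have a higher level and are complete. The
message lengths in the two phases are at most
$\ceil{m/2^{\min\{i+1,s\}}}$ and $\ceil{m/2^{i+1}}$.

\begin{proposition}
  \label{prop:few}
  For $0\leq s\leq q$, the exclusive scan can be computed in $q+s$
  rounds with $B\leq2m+qm/2^s+2q$.
\end{proposition}

\subsection{Few blocks}

We turn to the $n$-block problem, and first aim for about
$n+\max\{n,q\}$ rounds. We run the two-tree algorithm~\cite{TwoTree}
inside small segments only, and hide the scan over the segment totals
behind its two sweeps. Let $s=\ceil{\sqrt{q+1}}$ and $g=16ns$. If
$p\geq g$, divide the processors into segments with sizes in $[g,2g)$.
Otherwise there is just one segment, and the scan over the totals is
left out.

We recall the two trees in the form that we need. For $e\in\{0,1\}$,
tree $e$ on a single processor is a leaf. On $z\geq2$ consecutive
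processors, its root is a processor with rank of parity $e$ nearest to
the middle, and the at most $\ceil{z/2}$ processors on either side form
its subtrees. The height is at most $\ceil{\log_2z}$, and a processor
has children only in the tree of its own parity. Block $j=2i+e$ is the
$i$th block of tree $e$. In the up-sweep, each processor sends the sum
over its subtree to its parent. In the down-sweep, it receives the sum
of all inputs before its subtree, and computes from this its own result
and the values for its children.

Give each of the two roots an \emph{exit edge} to a dummy parent of its
own. Every processor then has two outgoing and at most two incoming
edges. The bipartite multigraph of senders and receivers has maximum
degree two, so its edges can be properly colored with $0$ and $1$. An
edge has a \emph{slot} in every round whose parity is its color. The
same slots serve the reversed edges in the down-sweep.

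Suppose that at most $y$ slots of some edge are lost, and that for all
$i\geq0$ its $i$th block is ready to be sent in round $2i+c$. Send this
block in the $(i+1)$st remaining slot from round $c$ on. That slot lies
between rounds $2i+c$ and $2(i+y)+c+1$. Thus
\begin{equation}
  \label{eq:delay}
  \text{the receiver can use the $i$th block from round $2i+c+(2y+2)$ on.}
\end{equation}

Now let a segment have $z\geq g$ processors and put
$\ell=\ceil{\log_2z}\geq4$. Each tree has fewer than $2^{\ell-3}<z/4$
nodes of depth below $\ell-3$. We can therefore choose $ns$ processors,
the \emph{couriers}, with depth at least $\ell-3$ in both trees. No root
is a courier, and a path from a root to a leaf contains at most four
couriers. Each block gets $s$ couriers of its own in every segment.

The first courier of block $j$ receives the segment total from the root,
in a slot of the exit edge. The couriers of block $j$ in all segments
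then compute the exclusive scan of the totals by the $1$-doubling
algorithm described in~\cite{Traff25}: shift the totals by one segment,
and run the doubling inclusive scan. This takes at most $q+1\leq s^2$
rounds, and the state of a segment is a single block. Each courier
performs at most $s$ of these rounds and spends one more round handing
the state to the next courier, for at most $q+s$ rounds in all. The last
courier later returns the result to the root, in a slot of the reversed
exit edge.

A courier is occupied by these duties in at most $s+2$ rounds, and in
these rounds its tree edges lose their slots. The edges on a path from a
root to a leaf thus lose at most $8(s+2)$ slots together.
By~\eqref{eq:delay}, the delay of either sweep is at most
\[
  a=2\ceil{\log_2\min\{p,2g\}}+16(s+2).
\]
The total of block $j$ can therefore leave the root in round $j+a$ or
$j+a+1$, and the couriers finish before round $j+a+q+s+2$. We start the
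down-sweep in round $t_1=\max\{n,q\}+a+s+2$, when the up-sweep is over.
The result for block $j$ is returned to the root in round $t_1+j$ or
$t_1+j+1$, and all processors are done after $t_1+n+a+2$ rounds.

\begin{proposition}
  \label{prop:courier}
  The $n$-block exclusive scan can be computed in
  $n+\max\{n,q\}+O(\sqrt{\log p}+\log\min\{n,p\})$ rounds.
\end{proposition}

\subsection{Many blocks}

To get below $2n$ rounds, we shorten the linear pipeline. For block $j$,
divide the processors into segments, and let the \emph{leader} of a
segment $\{f,\ldots,f+s-1\}$ be processor $f+(j\bmod s)$. The leader
first \emph{gathers} the blocks $V_r[j]$ of the segment. It then
receives the \emph{carry} $W_f[j]$ from the previous leader, and sends
$W_{f+s}[j]$ to the next leader in the following round. Finally, it
\emph{scatters} the results $W_r[j]$. Sharing the blocks among the
members of a segment is familiar from multi-lane
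scans~\cite{TraffHunold}. Our task is to make every carry advance in
every round, while almost no port is ever idle, for an average segment
size of about $1+p/n$ that need not be an integer.

In a \emph{total exchange}, every member of a segment sends one block to
every other member. The next lemma lets carries pass through a total
exchange. It rests on the classical sequencing of cyclic groups of even
order~\cite{Gordon}.

\begin{lemma}
  \label{lem:exchange}
  Let $s$ be a power of two. Members $0,\ldots,s-1$ can perform a total
  exchange in $s$ rounds such that in round $y$, member $y$ receives
  nothing and member $(y-1)\bmod s$ sends nothing.
\end{lemma}

\begin{proof}
  For $s=1$ there is nothing to do. Otherwise give the members, in
  order, the labels
  $(\lambda_0,\ldots,\lambda_{s-1})=(0,1,-1,2,-2,\ldots,s/2)$ modulo
  $s$. The differences $\lambda_y-\lambda_{y-1}$ are
  $1,-2,3,\ldots,s-1$, which are all the nonzero residues because $s$ is
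  even. In round $y\geq1$, let the member with label $\lambda$ send to
  the member with label $\lambda+\lambda_y-\lambda_{y-1}$, but leave out
  the message from member $y-1$ to member $y$. The messages left out
  form the path $0\to1\to\cdots\to s-1$ and are sent in round $0$.
\end{proof}

Let $G\geq2$ be a power of two, let $n=NG$, and let $A$ be an integer
with $N+2\leq A\leq2N-2$. Blocks $iG,\ldots,iG+G-1$ form \emph{batch}
$i$, for $0\leq i<N$. Divide the processors, in rank order, into
$\floor{p/G}$ \emph{full teams} of size $G$, followed by at most
$\log_2G$ \emph{small teams} whose sizes are powers of two below $G$. A
small team is one segment for all batches. To divide the full teams, put
\[
  c(k,i)=\Bigl\lfloor\frac{kA+i}{N}\Bigr\rfloor .
\]
For batch $i$, full team $k\geq0$ consists of
$c(k+1,i)-c(k,i)\in\{1,2\}$ segments of equal size. Since
$\sum_{i=0}^{N-1}c(k,i)=kA$, every full team is split for exactly
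$A-N\geq2$ batches and unsplit for the other $2N-A\geq2$.

\paragraph{The carries.}
Let $c_i(r)$ be the number of segments that precede the segment of
processor $r$ in batch $i$. It equals $c(k,i)$ in the first half of full
team $k$ and $c(k+1,i)-1$ in the second half. In a small team, it is
$c(\floor{p/G},i)$ plus a constant. In all cases it is nondecreasing in
$i$. The carry of block $j$ in batch $i$ enters the segment of $r$ in
round $2G+j+c_i(r)$, and enters the next segment one round later. The
$G$ consecutive rounds in which the carries of batch $i$ enter form the
\emph{frame} of the batch in this segment. (The first segment has frames
too, but its carries are empty sums.) By monotonicity, the frames of a
processor are disjoint.

In each frame, a segment of size $s$ performs $G/s$ total exchanges by
Lemma~\ref{lem:exchange}. These leave free the ports needed by the
carries within the frame. The last carry of frame $i$ is sent by the
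last member $r$ of the segment, in the round after the frame. If $r$ is
also the last member of its segment in batch $i+1$, it sends nothing
else in the first round of that frame, and there is no conflict.
Otherwise, $r$ is in the first half of a full team $k$ that is split for
batch $i$ and unsplit for batch $i+1$. Then
\[
  c(k,i+1)=c(k+1,i+1)-1\geq c(k+1,i)-1=c(k,i)+1,
\]
so $r$ has a free round between the two frames.

Let $t$ be the round in which the first frame of a team starts. Then
$2G\leq t\leq pA/n+3G$. Since $c(k,N-1)\leq c(k,0)+1$ for all $k$ and a
team has at most two segments, all its frames and carries lie in the
$n+3$ rounds starting with round $t$. We call these rounds the
\emph{window} of the team.

\paragraph{Gathering and scattering.}
Fix a team and a segment size $s$ that it uses, for $N_s\geq2$ batches.
A total exchange consists of $s-1$ cyclic \emph{shifts} with skips
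$1,\ldots,s-1$. Gathering one batch amounts to $G/s$ total exchanges, or
$w_s=G-G/s$ shifts, and so does scattering it. Put the shifts into a
queue, first those that gather the $N_s$ batches in order, and then
those that scatter them in order, with the skips repeating cyclically.
Any $s-1$ consecutive shifts of the queue then form a total exchange.
The two halves of a split team have one such queue each, and work on
them in parallel.

The team executes the first $u_s$ shifts before its window, one per
round. It executes the next $w_s$ shifts in each of the $N_s$ frames
with segment size $s$, as the total exchanges of that frame. The
remaining $N_sw_s-u_s$ shifts follow after the window, one per round.
Number these frames and their batches $0,\ldots,N_s-1$. Frame $i$
executes the queue positions in $[u_s+iw_s,\,u_s+(i+1)w_s)$. Batch $i$
is gathered at positions below $(i+1)w_s$, and scattered at positions
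from $(N_s+i)w_s$ on. So if
\[
  w_s\leq u_s\leq(N_s-1)w_s,
\]
each batch is gathered before its frame and scattered after it, as
correctness requires.

Sum over the one or two sizes used by the team, and let $E=\sum w_s<2G$
and $D=\sum N_sw_s\geq2E$. For a full team,
\[
  D=(2N-A)(G-1)+(A-N)(G-2)=n-A,
\]
and for a small team, $D\leq N(G-2)\leq n-A$. We can make $\sum u_s$ any
integer in $[E,D-E]$, and choose $\min\{t,D-E\}$, which fits before the
window. The team is then done after
\[
  t+(n+3)+\max\{D-t,E\}=n+3+\max\{D,\,t+E\}
\]
rounds. This proves the following.

\begin{proposition}
  \label{prop:carry}
  Let $G\geq2$ be a power of two, $n=NG$, and $A$ an integer with
  $N+2\leq A\leq2N-2$. The $n$-block exclusive scan can be computed in
  at most $n+3+\max\{n-A,\ pA/n+5G\}$ rounds.
\end{proposition}

Balancing the two terms gives our main upper bound.

\begin{theorem}
  \label{thm:blocks}
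  For every associative operator and all $n$ and $p$, the $n$-block
  exclusive scan can be computed in
  $n+\Delta+O(\sqrt{\log p}+\log\min\{n,p\})$ rounds. For $n\geq p$, it
  can be computed in $n+\frac{np}{n+p}+O(1)$ rounds.
\end{theorem}

\begin{proof}
  Let $x=n^2/(n+p)$, so that $np/(n+p)=n-x$. If $x\leq60$, the first
  claim is Proposition~\ref{prop:courier}. Let $x>60$. Then $n^2>p$, and
  an error of $O(\log p)$ is permitted.

  Let $G$ be the least power of two with $n/G\leq x-30$. Then $G\geq2$
  and $2n/G>x-30>x/2$, so $n/G>15$ and $G<4(n+p)/n$. Put
  \[
    N=\floor{n/G},\qquad n'=NG,\qquad A=\min\{\floor{x}-28,\ 2N-2\}.
  \]
  We have $N+2\leq A\leq2N-2$ and $A>x-34$. Moreover,
  \[
    \frac{n'(n'-5G)}{n'+p}\geq\frac{(n-G)(n-6G)}{n+p}
    \geq x-\frac{7Gn}{n+p}>x-28\geq A,
  \]
  which rearranges to $pA/n'+5G\leq n'-A$. By
  Proposition~\ref{prop:carry}, the first $n'$ blocks take at most
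  $2n'-x+37$ rounds. By Proposition~\ref{prop:courier}, the other blocks
  take $2(n-n')+O(\log p)$ rounds. The total is $2n-x+O(\log p)$.

  For $n\geq p$, first pad $n$ to a multiple of four, which changes
  $2n-x$ by $O(1)$. We have $x\geq n/2$. If $x\leq60$, then $n$ and $p$
  are bounded. Otherwise $x-30>n/4$, so $G\leq4$ and $n'=n$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

In this section, $(\Gamma,\oplus)$ is a finite group with
$|\Gamma|\geq2$. A processor can then add or remove its own input, so
the two scans are equivalent, and we consider the exclusive one.

Snir's argument~\cite{Snir} observes that a prefix circuit needs gates
to collect the inputs and gates to produce the outputs, and that only
one gate per level can do both. We prove a counterpart for information.
Messages must reveal the inputs of their senders, and they must inform
their receivers about their results. We bound how much of the traffic of
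one round can serve both purposes.

Let the inputs be independent and uniformly distributed. Take entropy
$H$ and mutual information $I$ to the base $|\Gamma|$, so that
$H(V_r)=m$ and the entropy of a message is at most its length. Let
$\Pi_t$ be the list of all messages sent before round $t$. Let $X_r^t$
consist of $V_r$ and the messages received by $r$ before round $t$.
Define
\[
  h_r^t=H(W_r\mid\Pi_t).
\]

We use the rectangle property of communication protocols~\cite{KN}. A
given value of $\Pi_t$ occurs exactly if, for each $r$, the input $V_r$
makes processor $r$ send the listed messages when it receives the listed
messages. This is a separate condition on each input. Hence
\emph{the inputs are independent given $\Pi_t$}. Also, given $\Pi_t$, a
message of round $t$ is a function of the input of its sender.

Since $W_r$ does not involve $V_r$, we have
$h_r^t=H(W_r\mid\Pi_t,V_r)\leq H(W_r\mid X_r^t)$, and processor $r$ must
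learn $W_r$ from the messages that it has yet to receive. Further,
$W_1=V_0$, and in each round only the message of processor $0$ says
anything new about $V_0$. Therefore
\begin{equation}
  \label{eq:ends}
  h_r^t\leq\min\Bigl\{m,\ \sum_{u\geq t}b_u\Bigr\},\qquad
  h_1^t\geq\max\Bigl\{0,\ m-\sum_{u<t}b_u\Bigr\}.
\end{equation}

\begin{lemma}
  \label{lem:volume}
  The total length of all messages of an $R$-round scan algorithm is at
  least
  \[
    (2p-3)m-\sum_{t=0}^{R-1}\bigl(h_{p-1}^t-h_1^t\bigr).
  \]
\end{lemma}

\begin{proof}
  Let $1\leq i\leq p-2$. Given $V_i$, the sums $W_i$ and
  $W_{i+1}=W_i\oplus V_i$ determine each other, so
  $H(W_{i+1}\mid\Pi_t,V_i)=h_i^t$. Hence
  \[
    I(V_i;W_{i+1}\mid\Pi_t)=h_{i+1}^t-h_i^t\geq0.
  \]
  We claim that for every $j\neq i$,
  \begin{equation}
    \label{eq:overlap}
    I(V_i;V_j,W_j\mid\Pi_t)\leq h_{i+1}^t-h_i^t .
  \end{equation}
  For $j<i$, the left side is zero. For $j>i$, the pair $(V_j,W_j)$ is a
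  function of $W_{i+1}$ and of $V_{i+1},\ldots,V_j$, and the latter are
  independent of $(V_i,W_{i+1})$ given $\Pi_t$. So~\eqref{eq:overlap}
  follows from the data processing inequality, as in the entropy
  inequality for random walks of Kaimanovich and Vershik~\cite{KV}.

  The length of any message $M$, sent in round $t$ from a processor $i$
  to a processor $j$, is at least
  \begin{equation}
    \label{eq:split}
    H(M\mid X_j^t)=I(M;W_j\mid X_j^t)+H(M\mid X_j^t,W_j).
  \end{equation}
  The first term equals $H(W_j\mid X_j^t)-H(W_j\mid X_j^{t+1})$. Over
  the messages to a processor $j\geq1$, these terms add up to
  $H(W_j\mid V_j)=m$. The first terms thus contribute $(p-1)m$ in all.

  The second term is nonnegative, and we drop it for $i=0$ and $i=p-1$.
  Let $1\leq i\leq p-2$. Since $X_j^t$ is determined by $\Pi_t$ and
  $V_j$,
  \begin{align*}
    H(M\mid X_j^t,W_j)&\geq H(M\mid\Pi_t,V_j,W_j)
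      =H(M\mid\Pi_t)-I(M;V_j,W_j\mid\Pi_t)\\
    &\geq H(V_i\mid\Pi_t)-H(V_i\mid\Pi_{t+1})-(h_{i+1}^t-h_i^t).
  \end{align*}
  The last step uses~\eqref{eq:overlap} and the fact that, given
  $\Pi_t$, the message $M$ is a function of $V_i$ while the other
  messages of the round are jointly independent of $V_i$. If processor
  $i$ sends nothing in round $t$, the last line is at most zero. We may
  therefore sum it over all $t$ and all $1\leq i\leq p-2$.

  Both parts telescope, the first in $t$ and the second in $i$.
  By~\eqref{eq:ends}, $h_r^R=0$ for all $r$. So $\Pi_R$ determines $W_i$
  and $W_{i+1}$, and $H(V_i\mid\Pi_R)=0$. The second terms
  of~\eqref{eq:split} thus contribute at least
  $(p-2)m-\sum_t(h_{p-1}^t-h_1^t)$.
\end{proof}

The difference $h_{p-1}^t-h_1^t$ measures how much of the vector has
left the first processor and not yet reached the last one. Keeping it
large saves traffic, but by~\eqref{eq:ends} it costs time at the two
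ends. This tension gives both lower bounds.

\begin{theorem}
  \label{thm:lowerblocks}
  Over a nontrivial finite group, every $n$-block scan algorithm with an
  input-independent schedule takes
  \[
    R\ \geq\ n+\max\Bigl\{q-1,\ \frac{n(p-3)}{n+p}\Bigr\}\ \geq\ n+\Delta-3
  \]
  rounds.
\end{theorem}

\begin{proof}
  The first term is the usual broadcast bound. In $q-1$ rounds, chains
  of messages from processor $0$ reach at most $2^{q-1}<p$ processors,
  counting processor $0$. For any other processor $r$, the result $W_r$
  is independent of all that $r$ has seen, and $n$ more rounds are
  needed.

  For the second term, we may take $b_t=m/n$ for all $t$. As $R\geq n$,
  \eqref{eq:ends} gives
  \[
    \sum_{t=0}^{R-1}(h_{p-1}^t-h_1^t)\leq
    \frac mn\sum_{t=0}^{R-1}\bigl(\min\{n,R-t\}-\max\{0,n-t\}\bigr)=m(R-n).
  \]
  The total length of the messages is at most $pRm/n$. By
  Lemma~\ref{lem:volume}, $pR\geq(2p-3)n-n(R-n)$, that is,
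  $(n+p)(R-n)\geq n(p-3)$.
\end{proof}

\begin{theorem}
  \label{thm:lowerband}
  Over a nontrivial finite group, every $R$-round scan algorithm with an
  input-independent schedule has $R\geq q$ and
  \[
    B\ \geq\ m\cdot\max\Bigl\{1+\frac{p-3}{p+R-1},\ \frac{R(p-1)}{2^R-1}\Bigr\}.
  \]
\end{theorem}

\begin{proof}
  That $R\geq q$ follows as in the previous proof. By~\eqref{eq:ends},
  $h_{p-1}^t-h_1^t\leq B-m$ for all $t$, and the difference is zero for
  $t=0$. The total length of the messages is at most $pB$. By
  Lemma~\ref{lem:volume}, $pB\geq(2p-3)m-(R-1)(B-m)$, which is the first
  bound.

  For the second bound, keep $V_0$ uniform and fix all other inputs to
  the neutral element, so that every processor must learn $V_0$. Let
  $\Phi_t(y)=\sum_r\min\{y,H(X_r^t)\}$ for $y\geq0$. Then
  $\Phi_0(y)\leq y$ and $\Phi_R(m)=pm$. A message from $i$ to $j$ gives
  $H(X_j^{t+1})\leq H(X_j^t)+\min\{b_t,H(X_i^t)\}$. Each processor sends
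  at most one message per round, so
  $\Phi_{t+1}(y)\leq\Phi_t(y)+\Phi_t(\min\{y,b_t\})$. Unfolding this and
  bounding each minimum by the corresponding average, we get
  \[
    pm\leq m+\sum_{\emptyset\neq J\subseteq\{0,\ldots,R-1\}}\min_{t\in J}b_t
    \leq m+(2^R-1)\frac BR. \qedhere
  \]
\end{proof}

The second bound concerns algorithms with very few rounds. For $p=2^q$
and $R=q$, it gives $B\geq qm$, so the doubling algorithms lose nothing
by sending whole vectors. For $R=q+s$, it gives $B\geq qm/2^{s+1}$.
Together with $B\geq m$, this shows that the bandwidth cost in
Proposition~\ref{prop:few} is optimal within a constant factor when
$m\geq q$.

\section{Comparison}

We finally translate the bounds into running times $\alpha R+\beta B$
with $\alpha,\beta>0$. Minimizing over real $k$, let
\[
  F=\min_{k\geq0}\Bigl\{\alpha k+\beta m\Bigl(1+\frac{p}{p+k}\Bigr)\Bigr\}
  =\begin{cases}
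    2\beta m&\text{if }\beta m\leq\alpha p,\\
    \beta m+2\sqrt{\alpha\beta mp}-\alpha p&\text{if }\beta m>\alpha p.
  \end{cases}
\]

\begin{corollary}
  \label{cor:time}
  Let $p\to\infty$ and $\beta/\alpha\to0$. Uniformly in $m\geq1$, the
  scan can be computed in time $(1+o(1))(\alpha\log_2p+F)$ for every
  associative operator. Over a nontrivial finite group, every algorithm
  with synchronous rounds and an input-independent schedule takes time
  at least $(1-o(1))(\alpha\log_2p+F)$.
\end{corollary}

\begin{proof}
  For the lower bound, write $R=q+k$ in Theorem~\ref{thm:lowerband}, and
  note that $\frac{p-3}{p+q+k-1}\geq(1-o(1))\frac{p}{p+k}$ uniformly in
  $k\geq0$. For the upper bound with $\beta m\leq\alpha p$, use
  Proposition~\ref{prop:few} with $s=\ceil{2\log_2q}$. Otherwise use
  Theorem~\ref{thm:sweep} with $k=\ceil{\sqrt{\beta mp/\alpha}}-p$. The
  time is at most $F+(2q+1)\alpha+(2p+k)\beta$, and the last two terms
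  are $o(F)$ because $F\geq\alpha(p+k-1)$.
\end{proof}

The linear pipeline with its best block size takes time about
$\beta m+2\sqrt{\alpha\beta mp}+\alpha p$. For $\beta m>\alpha p$, the
optimum differs from this in the sign of the last term. The linear
pipeline overtakes the two-tree algorithm at about
$\beta m=(3+2\sqrt2)\alpha p$, and at that point the swept pipeline
needs, asymptotically, $17\%$ less time than either.
Table~\ref{tab:cost} shows how close the bounds are for the
$36\times32$ processors used in~\cite{Traff25}. The entries are computed
from the formulas. We have not made measurements.

\begin{table}[ht]
  \caption{Bandwidth cost $B/m$ with $R=22+k$ rounds for $p=1152$, with
    block sizes not rounded. The linear pipeline uses $R-p+2$ blocks.
    The cost of the two-tree algorithm tends to $2$ as $R$ grows.}
  \label{tab:cost}
  \begin{center}
    \begin{tabular}{rrrrr}
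      \toprule
      $k$ & $R$ & Linear pipeline & Swept pipeline & Lower bound\\
      \midrule
      0       & 22      & --      & 1.9983 & 1.9795\\
      1152    & 1174    & 48.9167 & 1.4991 & 1.4942\\
      3456    & 3478    & 1.4940  & 1.2496 & 1.2482\\
      10\,368 & 10\,390 & 1.1245  & 1.0998 & 1.0996\\
      \bottomrule
    \end{tabular}
  \end{center}
\end{table}

\section{Summary}

In the one-ported model with synchronous rounds and input-independent
schedules, a scan of $n$ blocks over a nontrivial finite group takes
$n+\max\{\log_2p,\,np/(n+p)\}$ rounds, and $R\geq2\ceil{\log_2p}$ rounds
allow a bandwidth cost of $m(1+p/(p+R))$, both up to lower order terms
and the rounding of block sizes. The algorithms use only associativity.
Commutativity, inverses and coding across elements therefore give no
more than lower order gains for such operators. Unlike broadcast, the
scan cannot have both logarithmic latency and full bandwidth.

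We have not determined the number of rounds within a constant for all
$n<p$, nor tried to minimize the number of applications of $\oplus$,
which is the concern of~\cite{Traff25,Traff26}. Our lower bounds do not
cover schedules that depend on the data, executions without common
rounds, or algorithms specialized to an operator without inverses, such
as the maximum.

\begin{thebibliography}{99}
\small

\bibitem{BarNoy} A.~Bar-Noy, S.~Kipnis, and B.~Schieber.
Optimal multiple message broadcasting in telephone-like communication
systems. \emph{Discrete Applied Mathematics}, 100:1--15, 2000.

\bibitem{Blelloch} G.~E. Blelloch. Scans as primitive parallel
operations. \emph{IEEE Transactions on Computers}, 38(11):1526--1538,
1989.

\bibitem{BrentKung} R.~P. Brent and H.~T. Kung. A regular layout for
parallel adders. \emph{IEEE Transactions on Computers},
C-31(3):260--264, 1982.

\bibitem{Bruck} J.~Bruck, C.-T. Ho, S.~Kipnis, E.~Upfal, and
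D.~Weathersby. Efficient algorithms for all-to-all communications in
multiport message-passing systems. \emph{IEEE Transactions on Parallel
and Distributed Systems}, 8(11):1143--1156, 1997.

\bibitem{Gordon} B.~Gordon. Sequences in groups with distinct partial
products. \emph{Pacific Journal of Mathematics}, 11:1309--1313, 1961.

\bibitem{HanCarlson} T.~Han and D.~A. Carlson. Fast area-efficient VLSI
adders. In \emph{8th IEEE Symposium on Computer Arithmetic}, pages
49--56, 1987.

\bibitem{HillisSteele} W.~D. Hillis and G.~L. Steele, Jr. Data parallel
algorithms. \emph{Communications of the ACM}, 29(12):1170--1183, 1986.

\bibitem{KV} V.~A. Kaimanovich and A.~M. Vershik. Random walks on
discrete groups: boundary and entropy. \emph{Annals of Probability},
11(3):457--490, 1983.

\bibitem{KoggeStone} P.~M. Kogge and H.~S. Stone. A parallel algorithm
for the efficient solution of a general class of recurrence equations.
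\emph{IEEE Transactions on Computers}, 22(8):786--793, 1973.

\bibitem{KN} E.~Kushilevitz and N.~Nisan. \emph{Communication
Complexity}. Cambridge University Press, 1997.

\bibitem{MPI} MPI Forum. \emph{MPI: A Message-Passing Interface
Standard. Version 4.1}, 2023.

\bibitem{TwoTree} P.~Sanders, J.~Speck, and J.~L. Tr\"aff. Two-tree
algorithms for full bandwidth broadcast, reduction and scan.
\emph{Parallel Computing}, 35(12):581--594, 2009.

\bibitem{SandersTraff} P.~Sanders and J.~L. Tr\"aff. Parallel prefix
(scan) algorithms for MPI. In \emph{13th European PVM/MPI Users' Group
Meeting}, LNCS 4192, pages 49--57, 2006.

\bibitem{Snir} M.~Snir. Depth-size trade-offs for parallel prefix
computation. \emph{Journal of Algorithms}, 7(2):185--201, 1986.

\bibitem{Traff25} J.~L. Tr\"aff. Communication round and computation
efficient exclusive prefix-sums algorithms (for \mpiexscan).
arXiv:2507.04785, 2025.

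\bibitem{TraffAllreduce} J.~L. Tr\"aff. Optimal, non-pipelined
reduce-scatter and allreduce algorithms with an application to
all-to-all communication. \emph{ACM Transactions on Parallel Computing},
12(4), 2025.

\bibitem{Traff26} J.~L. Tr\"aff. Two efficient message-passing exclusive
scan algorithms. arXiv:2604.25667, 2026.

\bibitem{TraffHunold} J.~L. Tr\"aff and S.~Hunold. Decomposing MPI
collectives for exploiting multi-lane communication. In \emph{IEEE
International Conference on Cluster Computing}, pages 270--280, 2020.

\bibitem{TraffRipke} J.~L. Tr\"aff and A.~Ripke. Optimal broadcast for
fully connected processor-node networks. \emph{Journal of Parallel and
Distributed Computing}, 68(7):887--901, 2008.

\bibitem{Yang} R.~Yang. A theory of collective communications.
arXiv:2612.45381.

\bibitem{ZhouSun} Y.~Zhou and H.~Sun. On the computation rate of
all-reduce. arXiv:2602.22482, 2026.

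\end{thebibliography}

\end{document}
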